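# The Price of Convexity in Randomized Smoothing of Near-Convex Functions

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper asks how accurately a near-convex function can be made convex. The function is defined on $\mathbb R^q$ and is the sum of a smooth $\mu$-strongly convex component with condition number at most $\kappa$, where $\kappa\ge2$, and a corruption bounded by $\delta$. We consider all randomized smoothing rules that use $N$ measurements per point, including adaptive and nonlinear ones. If a rule always produces a convex function, then in the worst case over functions and added linear terms it shifts the minimum by a squared distance of order at least $(1+q/\ln(2qN))\,\delta/\mu$. A nonlinear rule attains this order once $N$ exceeds a fixed polynomial in $q\kappa$. For $q\ge2$, the best nonnegative averaging kernel gives order $\kappa q\delta/\mu$. We also show that removing only a fraction $\varepsilon$ of the corruption forces a worst-case error of order $(1+\varepsilon^2q/\ln(2qN))\,\delta$ in function values. This is sharp for bounded $\kappa$ and the same range of $N$.**

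## I. Introduction

Replacing a cost function that has many local minima by a convex approximation is an old technique in image processing [1]. Minin and Vakhitov [2] studied it for *near-convex* functions $f=f_0+v$, where $f_0$ is $\mu$-strongly convex with $L$-Lipschitz gradient and the corruption $v$ is bounded, say by $\delta$. They average $f$ with a kernel and estimate the gradient of the average from $N$ random samples. In their experiment a wide Gaussian kernel makes the Griewank function convex.

Averaging also moves the minimum. Theorem 1 of [2] bounds this shift, for the component $f_0$, by $\kappa=L/\mu$ times the mean radius of the kernel. The best choice of the kernel and of $N$ is left open there. Here we determine how small the shift can be when the smoothed function is required to be convex. We do this for kernels, and also for arbitrary procedures that see $f$ through its values.

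Much is known about *minimizing* corrupted convex functions [3]–[5]. For the present class on a ball, with the minimum away from the boundary, [5] reaches squared error $O(\sqrt{\kappa q}\,\delta/\mu)$ with polynomially many measurements. It also gives nearly matching lower bounds on the error in value for moderate $\kappa$. So for bounded $\kappa$ the difficulty of minimization can account for at most a factor $\sqrt q$. We will see that convexity costs a factor $q$, up to a logarithm.

The closest lower bound for general smoothing procedures is due to Kornowski and Shamir [6]. They show that efficient smoothing of Lipschitz functions loses a factor $\sqrt q$, up to logarithms, in the Lipschitz constant of the gradient. Their procedures have bounded outputs, measure near the requested point, and satisfy a translation invariance condition. We borrow their idea of hiding steps of a function along a random direction. Our construction places these steps under a bump that travels along a random walk, and it needs none of the three assumptions. Repairing a property of a function from few values is also studied under the name of local filters; see [7] for the Lipschitz property.

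Let $q,\kappa\ge2$ and $N\ge(2q\kappa)^C$, where $C$ is an absolute constant. Among rules that always produce a convex function, we obtain the following worst-case orders. Both errors are defined in Section II, and the shift includes added linear terms.

| | squared shift of the minimum | distortion of values |
|---|---|---|
| best nonnegative kernel | $\kappa q\,\delta/\mu$ | $\kappa q\,\delta$ |
| best rule with $N$ measurements | $\left(1+\frac q{\ln N}\right)\delta/\mu$ | between $\left(1+\frac q{\ln N}\right)\delta$ and $\left(1+\frac{q\ln\kappa}{\ln N}\right)\delta$ |

In other words,

- the condition number can be eliminated from the shift, but not by a choice of nonnegative kernel;
- the dimension cannot be eliminated without exponentially many measurements per point.

Section III proves the lower bound, which holds for all $N$ and also covers partial removal of the corruption. Section IV presents the matching algorithm. Section V gives the example that settles the case of kernels.

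## II. Problem Setting

We say that $F$ has *curvature in* $[m_1,m_2]$ if $F-\frac{m_1}2\|\cdot\|^2$ is convex and $F-\frac{m_2}2\|\cdot\|^2$ is concave. Let $\mathcal F=\mathcal F(\mu,L,\delta)$ consist of the functions

$$f=f_0+v:\ \mathbb R^q\to\mathbb R,$$

where $f_0$ has curvature in $[\mu,L]$, $v$ is continuous and $|v|\le\delta$. Suprema over $\mathcal F$ are taken over all such decompositions. The positive parameters $\mu,L,\delta$ are known. The letters $c,C$ denote positive absolute constants. In all proofs we rescale arguments and values so that $\mu=\delta=1$ and $L=\kappa$.

### A. Smoothing Rule

**Definition.** A *rule with $N$ measurements* is a Borel randomized procedure $S$ that receives a point $x$, evaluates $f$ at no more than $N$ adaptively chosen points of $\mathbb R^q$, and returns a real number. The expectation of this number is assumed to exist for all $f\in\mathcal F$ and all $x$. It is denoted by $Sf(x)$.

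No bound on the variance or on the amount of computation is imposed. An averaging kernel, as defined in [2], gives the rule $Sf(x)=Ef(x+U)$ with $EU=0$.

### B. Removal of the Corruption

**Definition.** A rule *removes a fraction* $\varepsilon\in(0,1]$ of the corruption if, for every $f\in\mathcal F$, the function $Sf$ is uniformly within $(1-\varepsilon)\delta$ of some convex function. For $\varepsilon=1$ we call the rule *convexifying*.

The *distortion* of a rule is

$$D(S)=\sup_{f\in\mathcal F}\ \sup_x|Sf(x)-f_0(x)|.$$

The *shift* of a convexifying rule is

$$\rho(S)=\sup\|\theta_*-\theta_0\|.$$

Here the supremum is over $f\in\mathcal F$, $g\in\mathbb R^q$ and minimizers $\theta_*$ of $Sf-\langle g,\cdot\rangle$, while $\theta_0$ minimizes $f_0-\langle g,\cdot\rangle$. We put $\rho(S)=\infty$ if $\theta_*$ can fail to exist.

Kernels commute with the addition of linear functions. For every rule with this property it suffices to take $g=0$, so $\rho$ is the ordinary worst-case shift of the minimum. For general rules the linear term excludes a degenerate solution: run a minimization method, obtain $\hat\theta$, and return $\|x-\hat\theta\|^2$.

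## III. Lower Bound

Let $\kappa\ge2$, so that $\mathcal F$ contains $\mathcal F_2=\mathcal F(1,2,1)$. Fix $N\ge1$ and $\varepsilon\in(0,1]$, and put

$$\ell=\ln(2qN),\qquad a=\sqrt\varepsilon,\qquad \Delta=2-\varepsilon,\qquad \tau=11\sqrt{\ell/q},$$

$$r=\frac a{6\tau},\qquad K=\lfloor r^2/64\rfloor,\qquad M=(qN)^6.$$

Thus $r^2=\varepsilon q/(4356\,\ell)$. In Lemmas 1–4 we assume $r\ge8$. This implies

$$\varepsilon q\ge10^5,\quad \tau\le\tfrac1{48},\quad r^2+2\le q,\quad K\ge\max\{1,\tfrac{r^2}{128}\},\quad K\Delta\le\tfrac{r^2}{32}.$$

The hard functions are built from a quadratic and bumps of radius $r$:

$$Q(z)=\tfrac34\|z\|^2,\qquad B_x(z)=\left(1-\|z-x\|^2/r^2\right)_+^2.$$

A bump of height $K\Delta$ can belong to the convex component, so an accurate rule must reproduce it. We will lower this bump in $K$ steps, moving its center slightly each time. At every step the rule is unable to distinguish the change from corruption, and so it has to suppress a part of the change. These errors add up.

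### A. Auxiliary Properties

**Lemma 1.** There are unit vectors $w_1,\dots,w_M$ with pairwise distances at least $1$ such that, for every $u\in\mathbb R^q$, the inequality $|\langle u,w_j\rangle|>\tau\|u\|$ holds for at most $q$ indices $j$.

**Proof.** Choose the vectors independently and uniformly on the sphere. For a fixed unit vector $u$, the standard bound on spherical caps gives

$$P\{|\langle u,w_j\rangle|>\tau/2\}\le2e^{-q\tau^2/8}\le(qN)^{-15}.$$

Hence the probability that $|\langle w_i,w_j\rangle|>\tau/2$ for some $i\ne j$ is at most $M^2(qN)^{-15}<1/2$.

Take a $\tau/2$-net of the sphere with at most $(5/\tau)^q\le q^q$ points. The probability that some net point $u$ has $|\langle u,w_j\rangle|>\tau/2$ for $q$ different indices is at most $q^q\big(M(qN)^{-15}\big)^q<1/2$. Any outcome outside these two events has the required properties. ∎

The next lemma is the polynomial method of Nisan and Szegedy [8]. It is the reason that no variance assumption is needed.

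**Lemma 2.** Let $f^J\in\mathcal F$ be indexed by the subsets $J\subset\{1,\dots,M\}$. Suppose that for each $z$ the value $f^J(z)$ depends on at most $q$ coordinates of the indicator vector of $J$. Let $R$ be a rule with $n$ measurements, and let $|Rf^J(y)|\le H$ for all $J$. Then

$$\frac1M\sum_{j=1}^M\big|Rf^{\{j\}}(y)-Rf^\emptyset(y)\big|\le\frac{4(qn)^2H}M.$$

**Proof.** For fixed internal randomness, the output is computed by a decision tree that reads at most $qn$ coordinates of the indicator vector. It is therefore a multilinear polynomial of degree at most $qn$ in this vector. So is its expectation, which we denote by $P$. By multilinearity, $|P|\le H$ on $[0,1]^M$.

For any set $I$ of indices, Markov's polynomial inequality on $[0,1]$ gives

$$\Big|\sum_{j\in I}\big(P(\mathbf 1_{\{j\}})-P(0)\big)\Big|=\Big|\frac d{dt}P(t\mathbf 1_I)\big|_{t=0}\Big|\le2(qn)^2H.$$

Apply this separately to the positive and the negative differences. ∎

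**Lemma 3.** Let $0\le\lambda\le r^2/32$, and let $Y$ be a finite nonempty set of points within distance $2a$ of a point $y$. Let $\sigma$ be continuous with $0\le\sigma\le\Delta$. Then

$$Q+\lambda\max_{x\in Y}B_x+\sigma\in\mathcal F_2.$$

**Proof.** The function $B_x$ is continuously differentiable. Off the sphere $\|z-x\|=r$, the eigenvalues of its Hessian lie in $[-4/r^2,8/r^2]$. So $\lambda\nabla B_x$ is $\frac14$-Lipschitz, and

$$\psi=\lambda\max_{x\in Y}(B_x-B_y)$$

is $\frac a2$-Lipschitz. Consider its Lasry–Lions regularization [9],

$$\tilde\psi(z)=\sup_u\inf_{u'}\left[\psi(u')+\tfrac1{16}\|u'-u\|^2-\tfrac18\|u-z\|^2\right].$$

The choices $u=z$ and $u'=z$ give $\psi-a^2\le\tilde\psi\le\psi$.

The function $\tilde\psi+\frac18\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Also, $\inf_{u'}[\psi(u')+\frac1{16}\|u'-u\|^2]=\frac1{16}\|u\|^2-\Gamma(u)$ with $\Gamma$ convex. Hence

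$$\tilde\psi(z)-\tfrac18\|z\|^2=-\inf_u\left[\Gamma(u)+\tfrac1{16}\|u-2z\|^2\right]$$

is concave. Thus $\tilde\psi$ has curvature in $[-\frac14,\frac14]$.

Take $f_0=Q+\lambda B_y+\tilde\psi+1$, which has curvature in $[1,2]$. The remainder $v=\psi-\tilde\psi+\sigma-1$ satisfies $|v|\le1$, because $a^2+\Delta=2$. ∎

### B. The Travelling Bump

**Lemma 4.** Let a rule $S$ with $N$ measurements remove a fraction $\varepsilon$ of the corruption. Put

$$\omega=\sup\big\{|(Sf-f_0)(x)-(Sf-f_0)(y)|:\ f\in\mathcal F_2,\ \|x-y\|\le2r\big\}.$$

Then $\omega\ge\varepsilon r^2/4096$.

**Proof.** We may assume $\omega\le r^2$. Define

$$Rf(y)=(Sf-f)(y)-(Sf-f)(0).$$

This is a rule with at most $4N$ measurements. Dividing the segment $[0,y]$ into pieces of length at most $2r$, we obtain

$$|Rf(y)|\le q\left(1+\frac{\|y\|}{2r}\right),\qquad f\in\mathcal F_2.$$

For families in $\mathcal F_2$, the bound of Lemma 2 therefore becomes

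$$\eta(y)=\frac{64q^3N^2}M\left(1+\frac{\|y\|}{2r}\right).$$

*Step 1: three bumps in one function.* Let $\chi:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $[-a/3,a/3]$ and to $0$ outside $(-a/2,a/2)$. Put $\chi_{x,j}(z)=\chi(\langle z-x,w_j\rangle)$ and

$$F_{k,x}=Q+k\Delta B_x,\qquad 0\le k\le K,$$

$$G_{k,x,j}=Q+(k-1)\Delta\max_{s\in\{-1,0,1\}}B_{x+saw_j}+\Delta\chi_{x,j}B_x,\qquad 1\le k\le K.$$

The functions $F_{k,x}$ belong to $\mathcal F_2$ with $v=0$. The function $G=G_{k,x,j}$ belongs to $\mathcal F_2$ by Lemma 3.

The value $G(x)$ exceeds the mean of the two values $G(x\pm aw_j)$ by $\Delta-\frac34a^2=2-\frac74\varepsilon$. For $SG$ the corresponding excess is at most $2-2\varepsilon$, since $SG$ is within $1-\varepsilon$ of a convex function. Therefore

$$RG(x)\le\tfrac12RG(x+aw_j)+\tfrac12RG(x-aw_j)-\varepsilon/4.\tag{1}$$

*Step 2: from each center the rule sees one bump.* We claim that for all $y$, all $1\le k\le K$ and all $s\in\{-1,0,1\}$,

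$$\frac1M\sum_j\big|RG_{k,\,y-saw_j,\,j}(y)-RF_{k-|s|,\,y}(y)\big|\le\eta(y).\tag{2}$$

Write $x_j=y-saw_j$. Let $Y_J$ consist of $y$ and the points $x_j,\ x_j\pm aw_j$ for $j\in J$. Put

$$\sigma^J=\Delta B_y\min_{j\in J}\chi_{y,j}\ \text{ if }s=0,\qquad \sigma^J=\Delta\max_{j\in J}\chi_{x_j,j}B_{x_j}\ \text{ if }s\ne0,$$

where an empty minimum is $1$ and an empty maximum is $0$. By Lemma 3,

$$f^J=Q+(k-1)\Delta\max_{x\in Y_J}B_x+\sigma^J\in\mathcal F_2.$$

Moreover, $f^\emptyset=F_{k-|s|,y}$ and $f^{\{j\}}=G_{k,x_j,j}$.

Fix $z$. If $\|z-y\|\ge2r$, all the bumps vanish at $z$ and $f^J(z)$ does not depend on $J$. Otherwise, consider an index with $|\langle z-y,w_j\rangle|\le a/3$. The points it contributes to $Y_J$ have the form $y+maw_j$ with integer $m$, and none of them is closer to $z$ than $y$ is. In addition, $\chi_{x_j,j}(z)$ equals $1$ if $s=0$ and $0$ if $s\ne0$. So this index has no effect on $f^J(z)$.

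Every remaining index satisfies $|\langle z-y,w_j\rangle|>a/3=2r\tau>\tau\|z-y\|$. By Lemma 1 there are at most $q$ such indices, and Lemma 2 gives (2).

We also need the fact that a distant bump is not seen:

$$\frac1M\sum_j\big|RF_{K,\,y-2rw_j}(y)-RQ(y)\big|\le\eta(y).\tag{3}$$

To prove it, apply Lemma 2 to $f^J=Q+K\Delta\sum_{j\in J}B_{y-2rw_j}$. By Lemma 1 these bumps are positive on disjoint open balls. Thus $f^J$ has curvature in $[\frac54,\frac74]$, and each of its values depends on at most one index.

*Step 3: the walk.* Let $X_K$ have density proportional to $e^{-\|x\|/(2r)}$. Define

$$X_{k-1}=X_k+s_kaw_{j_k},\qquad k=K,\dots,1,$$

with independent uniform signs $s_k$ and independent uniform indices $j_k$. The density $p_k$ of $X_k$ is a mixture of translates of $p_K$. Hence

$$p_k(x')\le e\,p_k(x)\quad\text{whenever }\|x-x'\|\le2r.\tag{4}$$

We have $E\|X_K\|=2rq$ and $E\|X_k-X_K\|\le a\sqrt K\le r$. Consequently,

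$$E\eta(X_k)\le64q^3N^2(q+2)/M\le128/q^2\le\varepsilon/64.$$

Put $\Phi_k=E\,RF_{k,X_k}(X_k)$. Take the expectation of (1) with $x=X_k$ and $j=j_k$. By (2) with $s=0$, the left side is at least $\Phi_k-\varepsilon/64$. For $s=\pm1$, replacing $RG(y)$ by $RF_{k-1,y}(y)$ at $y=X_k+saw_{j_k}$ changes its expectation by at most

$$\frac1M\sum_j\int p_k(y-saw_j)\,\big|RG_{k,y-saw_j,j}(y)-RF_{k-1,y}(y)\big|\,dy\le\frac{e\varepsilon}{64},$$

where we used (4) and then (2). Since $1+e<4$, we get $\Phi_k\le\Phi_{k-1}-3\varepsilon/16$. Summing over $k$ gives

$$\Phi_0-\Phi_K\ge3K\varepsilon/16.\tag{5}$$

*Step 4: the two ends.* The functions $Q$ and $F_{K,x}$ have no corruption, so $RQ$ and $RF_{K,x}$ change by at most $\omega$ over a distance of at most $2r$. In particular,

$$\Phi_0=E\,RQ(X_0)\le E\,RQ(X_K)+2\omega.$$

Let $X'=X_K+2rw_j$ with an independent uniform index $j$. By (3), (4) and the same change of variable,

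$$\Phi_K\ge E\,RF_{K,X_K}(X')-\omega\ge E\,RQ(X')-\omega-\frac\varepsilon{16}\ge E\,RQ(X_K)-2\omega-\frac\varepsilon{16}.$$

Together with (5), this yields $4\omega\ge(3K-1)\varepsilon/16\ge K\varepsilon/8$. It remains to use $K\ge r^2/128$. ∎

**Theorem 1.** Let $\kappa\ge2$ and $q,N\ge1$. If a rule $S$ with $N$ measurements removes a fraction $\varepsilon\in(0,1]$ of the corruption, then

$$D(S)\ge c\,\delta\left(1+\frac{\varepsilon^2q}{\ln(2qN)}\right).$$

If $S$ is convexifying, then also

$$\rho(S)^2\ge c\,\frac\delta\mu\left(1+\frac q{\ln(2qN)}\right).$$

**Note.** Leaving $f$ unchanged gives distortion $\delta$. By the theorem, removing even one percent of the corruption while keeping the distortion $O(\delta)$ requires $e^{\Omega(q)}$ measurements per point.

**Proof.** The function $Q$ admits the convex components $Q\pm1$, so $D\ge1$. It also admits the components $Q(z)\pm\frac12\sin z_1$. Their minimizers are opposite points of norm at least $1/4$, since the curvature is at most $2$ and the gradient at zero has norm $1/2$. So $\rho\ge1/4$. If $r<8$, then $\varepsilon q/\ell$ is bounded by an absolute constant and these two bounds suffice.

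Let $r\ge8$. Since $\omega\le2D$, Lemma 4 gives $D\ge\varepsilon r^2/8192$. With $D\ge1$, this proves the first claim.

Now let $\varepsilon=1$ and $\rho<\infty$. Take $f\in\mathcal F_2$, a point $x$, and a subgradient $g$ of $Sf$ at $x$. Then $x$ minimizes $Sf-\langle g,\cdot\rangle$, so it lies within $\rho$ of the point where $\nabla f_0=g$. Hence $\|g-\nabla f_0(x)\|\le2\rho$. It follows that $Sf-f_0$ is $2\rho$-Lipschitz and $\omega\le4r\rho$. Lemma 4 gives $\rho\ge r/16384$. With $\rho\ge1/4$, this proves the second claim. ∎

## IV. Algorithm

In this section $\kappa\ge1$. Put $\tilde f=f-\frac14\|\cdot\|^2$ and $\tilde f_0=f_0-\frac14\|\cdot\|^2$. For $\beta\ge1$, let $Z=\int e^{-\beta\|u\|^2/4}du$ and define

$$\Lambda(p)=\frac1\beta\ln\left(\frac1Z\int e^{\beta(\langle p,z\rangle-\tilde f(z))}dz\right),$$

$$\Psi(x)=\tfrac14\|x\|^2+\max_p\big[\langle p,x\rangle-\Lambda(p)\big].\tag{6}$$

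The second term of (6) is a Cramér transform, the construction that also underlies the entropic barrier [10]. Whatever the corruption is, $\Lambda$ is convex and $\Psi$ is $\frac12$-strongly convex.

Our rule estimates $\Psi$ by sampling from nearly log-concave densities, an approach used in [3], [11]. It then applies a narrow Gaussian kernel, so that the small remaining bias cannot spoil convexity.

### A. Properties of the Algorithm

**Lemma 5.** Let $d=\sqrt{16+3q/\beta}$. For every $f\in\mathcal F$:

1. $-1\le\Psi-f_0\le1+\frac q\beta\ln\kappa$.
2. The maximum in (6) is attained, and each maximizer equals $\nabla\tilde f_0(z)$ for some $z$ with $\|z-x\|\le d$.
3. For every $g$, the minimizers of $\Psi-\langle g,\cdot\rangle$ and $f_0-\langle g,\cdot\rangle$ are at distance at most $3d/2$.

**Proof.** Define $z_p$ by $\nabla\tilde f_0(z_p)=p$. The curvature of $\tilde f_0$ lies in $[\frac12,\kappa-\frac12]$. Comparison with Gaussian integrals centered at $z_p$ gives

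$$\tilde f_0^*(p)-1-\frac q{2\beta}\ln(2\kappa-1)\le\Lambda(p)\le\tilde f_0^*(p)+1,$$

where the star denotes the convex conjugate. So $\Lambda$ grows quadratically and the maximum is attained. Taking conjugates and using $2\kappa-1\le\kappa^2$ proves the first claim.

At a maximizer $p$, the point $x=\nabla\Lambda(p)$ is the mean of the probability density $\pi\propto e^{\beta(\langle p,z\rangle-\tilde f(z))}$. Let $V(u)=\tilde f_0(z_p+u)-\langle p,u\rangle$. The function $V-\frac14\|\cdot\|^2$ is convex and minimal at zero, so

$$V(u)-\tfrac18\|u\|^2\ge V(u/\sqrt2).$$

A change of variable and the bound $|v|\le1$ now give

$$E_\pi e^{\beta\|z-z_p\|^2/8}\le e^{2\beta}\,2^{q/2}.$$

By Jensen's inequality, $\|x-z_p\|^2\le16+4q\ln2/\beta\le d^2$. This is the second claim.

Finally, if $x$ minimizes $\Psi-\langle g,\cdot\rangle$, then $p=g-x/2$ is a maximizer in (6). We have $\nabla f_0(z_p)-g=(z_p-x)/2$. By strong convexity, $z_p$ lies within $d/2$ of the minimizer of $f_0-\langle g,\cdot\rangle$. The third claim follows. ∎

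**Lemma 6.** Let $b=1/(8q\kappa)$. There is a rule $A$ with at most $e^{3\beta}(2q\kappa)^{C_0}$ measurements, where $C_0$ is an absolute constant, such that $|Af(x)-\Psi(x)|\le b^2/2$ for all $f\in\mathcal F$ and all $x$.

**Proof.** We call a quantity *polynomial* if it is bounded by a fixed power of $2q\kappa$, uniformly in $f$, $x$ and $\beta$.

*Localization.* Let $p_0$ be the vector of forward differences of $\tilde f$ at $x$ with unit step. It costs $q+1$ measurements, and $\|p_0-\nabla\tilde f_0(x)\|\le3\kappa\sqrt q$. Since $d\le5\sqrt q$, Lemma 5 places the maximizers in (6) in the ball $\mathcal B$ of radius $r_0=8\kappa\sqrt q$ around $p_0$. Put

$$W_p(u)=\tilde f(x+u)-\tilde f(x)-\langle p,u\rangle,\qquad \phi(p)=\frac1\beta\ln\left(\frac1Z\int e^{-\beta W_p(u)}du\right).$$

Then $\phi$ is convex and $\Psi(x)=f(x)-\min_{\mathcal B}\phi$.

For $t\in[0,1]$, let $W_{t,p}=tW_p+\frac{1-t}4\|\cdot\|^2$, and let $\pi_{t,p}$ be the probability density proportional to $e^{-\beta W_{t,p}}$. Differentiation under the integral gives

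$$\nabla\phi(p)=E_{\pi_{1,p}}u,\qquad \phi(p)=-\int_0^1E_{\pi_{t,p}}\left[W_p(u)-\tfrac14\|u\|^2\right]dt.\tag{7}$$

*Sampling.* For $p\in\mathcal B$ we have $\|p-\nabla\tilde f_0(x)\|\le11\kappa\sqrt q$. Hence, with $T=244\kappa^2q$,

$$\tfrac18\|u\|^2-T\le W_{t,p}(u)\le\kappa\|u\|^2+T.$$

Let $\nu$ be the Gaussian density proportional to $e^{-\beta\kappa\|u\|^2}$. These bounds imply

$$\nu/\pi_{t,p}\le e^{2\beta T}(8\kappa)^{q/2},\qquad E_{\pi_{t,p}}e^{\beta\|u\|^2/16}\le e^{2\beta T}(16\kappa)^{q/2}.$$

By the second inequality, $\|u\|^2/16$ exceeds $2T+\frac q2\ln(16\kappa)+s$ with probability at most $e^{-s}$ for $s\ge0$. So all moments of $\|u\|$ and $W_p(u)$ of fixed order are polynomial.

We sample with the random walk Metropolis chain whose Gaussian proposal has covariance $I/(2\beta\kappa q)$. Each step costs one measurement. We use the lower bound in [12, Theorem 1]: if the potential is $m_1$-strongly convex with $m_2$-Lipschitz gradient, and the proposal covariance is $I/(2m_2q)$, then the spectral gap is at least $c\,m_1/(m_2q)$.

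Our potential $\beta W_{t,p}$ differs by at most $\beta$ from such a potential with $m_1=\beta/2$ and $m_2=\beta\kappa$. We transfer the bound by the perturbation argument of Holley and Stroock [13]. For an unnormalized density $w$ and a symmetric proposal density $k$, the right spectral gap is

$$\inf_\xi\ \frac{\frac12\iint(\xi(u)-\xi(u'))^2\min\{w(u),w(u')\}\,k(u-u')\,du\,du'}{\min_{s\in\mathbb R}\int(\xi(u)-s)^2\,w(u)\,du}.$$

The perturbation changes the numerator and the denominator by factors in $[e^{-\beta},e^\beta]$. So our gap is at least $ce^{-2\beta}/(\kappa q)$.

Run the lazy version of the chain from $\nu$. After $n$ steps, for every $\xi\in L^2(\pi_{t,p})$,

$$|E\xi(u_n)-E_{\pi_{t,p}}\xi|\le\exp\left(-\frac{cne^{-2\beta}}{2\kappa q}\right)e^{2\beta T}(8\kappa)^{q/2}\,\|\xi\|_{L^2(\pi_{t,p})}.$$

Let $\gamma>0$ have a polynomial reciprocal. After $\beta e^{2\beta}$ times a polynomial number of steps, the means of $u$, $\|u\|^2$ and $W_p(u)$ are within $\gamma$ of their values under $\pi_{t,p}$. We call the resulting point an approximate sample.

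*Estimation.* Starting from $p_0$, make $m$ steps

$$p_{i+1}=\operatorname{proj}_{\mathcal B}\big(p_i-m^{-1/2}u^{(i)}\big),$$

where $u^{(i)}$ is a fresh approximate sample from $\pi_{1,p_i}$. Let $\bar p$ be the mean of $p_0,\dots,p_{m-1}$. Expand the squared distance from $p_{i+1}$ to a minimizer of $\phi$, use (7), and sum over $i$. This gives

$$E\phi(\bar p)-\min_{\mathcal B}\phi\le\frac{r_0^2+\max_iE\|u^{(i)}\|^2}{2\sqrt m}+2r_0\gamma.$$

Finally, draw $t$ uniformly from $[0,1]$, draw an approximate sample $u$ from $\pi_{t,\bar p}$, and return

$$f(x)+W_{\bar p}(u)-\tfrac14\|u\|^2.$$

By (7), the expectation is within $2\gamma$ of $f(x)-E\phi(\bar p)$. Polynomial values of $m$ and $1/\gamma$ make the total error at most $b^2/2$. The bound on the number of measurements follows from $\beta e^{2\beta}\le e^{3\beta}$. ∎

**Theorem 2.** There is an absolute constant $C$ with the following property. For all $q\ge1$, $\kappa\ge1$ and $N\ge(2q\kappa)^C$, some convexifying rule $S$ with $N$ measurements satisfies

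$$\rho(S)^2\le C\,\frac\delta\mu\left(1+\frac q{\ln N}\right),\qquad D(S)\le C\delta\left(1+\frac{q\ln\kappa}{\ln N}\right).$$

For the same parameters and every $\varepsilon\in(0,1]$, some rule $S_\varepsilon$ with $N$ measurements removes a fraction $\varepsilon$ of the corruption and satisfies

$$D(S_\varepsilon)\le C\delta\left(1+\frac{\varepsilon^2(\kappa-1)q}{\ln N}\right).$$

**Note.** In this range $\ln(2qN)\le2\ln N$. So the shift bound of Theorem 1 is sharp up to an absolute constant for every $\kappa\ge2$. Its distortion bound, including the factor $\varepsilon^2$, is sharp when $\kappa$ is bounded.

**Proof.** Take $\beta=\frac16\ln N$. For large enough $C$ we have $\beta\ge1$, and the rule $A$ uses at most $N$ measurements. The rule $S$ draws a standard Gaussian vector $U$ and runs $A$ at $x+bU$. Its output is integrable, because the output of $A$ at any point $y$ differs from $f(y)$ by a quantity with a uniformly bounded first moment. We have

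$$Sf(x)=E\Psi(x+bU)+E(Af-\Psi)(x+bU).$$

The first term is $\frac12$-strongly convex. Differentiating the Gaussian density shows that the second derivative of the second term along any unit vector is at most

$$\frac{b^2}2\cdot\frac{E|U_1^2-1|}{b^2}=\frac12\sqrt{\frac8{\pi e}}<\frac12\tag{8}$$

in absolute value. So $Sf$ is convex.

By convexity of $\Psi$ and Lemma 5,

$$0\le E\Psi(x+bU)-\Psi(x)\le b\big(E\Psi(x+U)-\Psi(x)\big)\le b\left(\frac{\kappa q}2+2+q\ln\kappa\right)\le\frac12.$$

Thus $|Sf-\Psi|\le1$. Minimizers of $Sf-\langle g,\cdot\rangle$ therefore exist and lie within $\sqrt8$ of the minimizer of $\Psi-\langle g,\cdot\rangle$. Lemma 5 gives

$$\rho(S)\le\sqrt8+\tfrac32d,\qquad D(S)\le2+\frac q\beta\ln\kappa,$$

which proves the first statement.

For the second, put $\lambda=(1-\varepsilon)/\varepsilon$. The class $\mathcal F(1+\lambda,\kappa+\lambda,1)$ has condition number $\kappa'=1+\varepsilon(\kappa-1)\le\kappa$. Enlarging $C$ if necessary, let $S'$ be the rule just constructed for this class, with $N-1$ measurements. Define

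$$S_\varepsilon f=(1-\varepsilon)\left(f-\tfrac12\|\cdot\|^2\right)+\varepsilon S'\left(f+\tfrac\lambda2\|\cdot\|^2\right).$$

Then $S_\varepsilon f-(1-\varepsilon)v$ is convex, and $D(S_\varepsilon)\le1+\varepsilon D(S')$. It remains to use $\ln\kappa'\le\varepsilon(\kappa-1)$. ∎

## V. Example: Averaging Kernels

The next theorem shows that no nonnegative kernel matches Theorem 2 for large $\kappa$, even if it is asymmetric or anisotropic. Taking more samples does not help a kernel, since it leaves $Sf$ unchanged.

**Theorem 3.** Let $q\ge2$ and $Sf(x)=Ef(x+U)$, where $EU=0$ and $E\|U\|^2<\infty$. If $S$ is convexifying, then

$$\rho(S)\ge\frac3{16}\,\frac{\kappa-1}{\sqrt\kappa}\sqrt{\frac{(q-1)\delta}\mu},\qquad D(S)\ge\frac3{16}\kappa q\delta.$$

The Gaussian kernel with covariance $(\delta/\mu)I$ is convexifying and satisfies

$$\rho(S)^2\le(\kappa q+4)\,\delta/\mu,\qquad D(S)\le(1+\kappa q/2)\,\delta.$$

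**Proof.** The Gaussian kernel is convexifying by the computation in (8). It satisfies $-1\le Sf-f_0\le1+\kappa q/2$. Together with the strong convexity of $f_0$, this gives both upper bounds.

Now let $S$ be any convexifying kernel rule. Apply it to $f(z)=\frac12\|z\|^2+\cos2z_i$. Convexity of $Sf$ gives $E\cos\big(2(t+U_i)\big)\le1/4$ for all real $t$. Since $1-\cos s\le\min\{|s|,s^2/2\}$, we obtain

$$E|t+U_i|\ge3/8,\qquad EU_i^2\ge3/8.\tag{9}$$

The second inequality, applied to $f=\frac\kappa2\|\cdot\|^2$, gives the bound on $D$.

For the shift, write $z=(z',z_q)$ and consider the cone

$$\mathcal C=\{z:\ \|z'\|\le z_q\tan\varphi\},\qquad \varphi=\arctan\kappa^{-1/2}.$$

Take

$$f(z)=f_0(z)=\tfrac12\|z\|^2+\tfrac{\kappa-1}2\operatorname{dist}^2(z,\mathcal C).$$

This function has curvature in $[1,\kappa]$ and minimizer $\theta_0=0$. Its gradient is $z+(\kappa-1)n(z)$, where $n(z)=z-\operatorname{proj}_{\mathcal C}z$ belongs to the polar cone. We have

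$$-n_q(z)\ge\|n(z)\|\sin\varphi,\qquad \|n(z)\|\ge\|z'\|\cos\varphi-z_q\sin\varphi.$$

The first inequality holds because $\mathcal C$ contains the ball of radius $\sin\varphi$ around $(0,1)$. The second holds because its right side is $1$-Lipschitz and nonpositive on $\mathcal C$.

Let $\theta=(\theta',\theta_q)$ minimize $Sf$. The last coordinate of the equation $\nabla Sf(\theta)=0$ gives

$$\theta_q\ge(\kappa-1)\sin\varphi\,\big(E\|\theta'+U'\|\cos\varphi-\theta_q\sin\varphi\big).$$

Substituting $\sin^2\varphi=1/(\kappa+1)$, we find

$$\theta_q\ge\frac{\kappa-1}{2\sqrt\kappa}\,E\|\theta'+U'\|.$$

By the Cauchy–Schwarz inequality and (9), $E\|\theta'+U'\|\ge\frac38\sqrt{q-1}$. ∎

## VI. Conclusion

For $\kappa\ge2$ and $N\ge(2q\kappa)^C$, the smallest worst-case squared shift of a convexifying rule has order $(1+q/\ln N)\,\delta/\mu$. In dimension at least two, the Gaussian kernel is optimal up to a constant among nonnegative kernels. For bounded $\kappa$ it is also optimal among all rules, up to a factor of order $\ln(2qN)$ in the squared shift. For large $\kappa$, a nonlinear rule does much better. For bounded $\kappa$ and polynomial budgets, making a near-convex function convex is substantially less accurate than minimizing it: the squared error grows like $q/\ln q$ instead of at most $\sqrt q$.

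Two questions remain open. One is whether the factor $\ln\kappa$ in the distortion bound of Theorem 2 is necessary. The other is how few measurements suffice to make the shift independent of $\kappa$. The constants have not been optimized, and Theorem 1 is informative for problems with many parameters rather than for registration by a planar translation.

## References

[1] *Blake A., Zisserman A.* Visual Reconstruction. MIT Press, 1987.

[2] *Minin I., Vakhitov A.* Randomized Smoothing for Near-Convex Functions in Context of Image Processing // In Proc. of the American Control Conference. 2012.

[3] *Belloni A., Liang T., Narayanan H., Rakhlin A.* Escaping the Local Minima via Simulated Annealing: Optimization of Approximately Convex Functions // In Proc. of COLT. 2015.

[4] *Li Y., Risteski A.* Algorithms and Matching Lower Bounds for Approximately-Convex Optimization // Advances in Neural Information Processing Systems 29. 2016. Pp. 4745–4753.

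[5] *Pasechnyuk-Vilensky D., Pavlov I., Takáč M., Gasnikov A.* Information-Theoretic Upper Bounds for Deterministic Noise in Zeroth-Order Convex Optimization // arXiv:2306.16371.

[6] *Kornowski G., Shamir O.* Oracle Complexity in Nonsmooth Nonconvex Optimization // J. Mach. Learn. Res. 2022. Vol. 23. arXiv:2104.06763.

[7] *Lange J., Linder E., Raskhodnikova S., Vasilyan A.* Local Lipschitz Filters for Bounded-Range Functions with Applications to Arbitrary Real-Valued Functions // arXiv:2308.14716.

[8] *Nisan N., Szegedy M.* On the Degree of Boolean Functions as Real Polynomials // Computational Complexity. 1994. Vol. 4. Pp. 301–313.

[9] *Lasry J.-M., Lions P.-L.* A Remark on Regularization in Hilbert Spaces // Israel J. Math. 1986. Vol. 55. Pp. 257–266.

[10] *Bubeck S., Eldan R.* The Entropic Barrier: A Simple and Optimal Universal Self-Concordant Barrier // In Proc. of COLT. 2015.

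[11] *Applegate D., Kannan R.* Sampling and Integration of Near Log-Concave Functions // In Proc. of STOC. 1991. Pp. 156–163.

[12] *Andrieu C., Lee A., Power S., Wang A. Q.* Explicit Convergence Bounds for Metropolis Markov Chains: Isoperimetry, Spectral Gaps and Profiles // Ann. Appl. Probab. 2024. Vol. 34. arXiv:2211.08959.

[13] *Holley R., Stroock D.* Logarithmic Sobolev Inequalities and Stochastic Ising Models // J. Stat. Phys. 1987. Vol. 46. Pp. 1159–1194.
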